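# The Worst-Case Price of Block-wise Descent in Sparse Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When each objective depends on few variables, Hu and Yu (2025) split the variables into blocks with an acyclic dependency graph and let every block take its own common descent step. We determine the worst-case cost of this decomposition. Suppose there are $k$ blocks, and each objective is smooth and strongly convex in its own blocks with condition number $\kappa$. For all $\kappa$ above a constant, we construct a chain on which every block-wise descent method with a fixed Armijo constant needs $\Omega(k\kappa(k+\log(1/\varepsilon)))$ parallel rounds to reach a small relative error $\varepsilon$. This holds even if the method knows the objectives completely, and although they share a minimizer. With $k$ growing, the same chain shows that the $O(1/\sqrt T)$ guarantee of Hu and Yu is optimal for these methods even under strong convexity. We then show that their algorithm, RP-MGDA, attains the lower bound up to a logarithmic factor in the term independent of $\varepsilon$. For $\kappa\ge k^4$ and $\varepsilon\le1/\kappa$, its worst-case iteration count with the standard step size, over graphs of diameter at most $D\ge2$, is $\Theta(k\kappa(D\log\kappa+\log(1/\varepsilon)))$. In this regime the factor $k$ already appears on the star graph of multi-task and personalized federated learning.

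## 1 Introduction

Descent methods for multi-objective optimization (MOO) promise that no objective ever gets worse. The standard example is the Multiple Gradient Descent Algorithm (MGDA) (Mukai, 1980; Fliege and Svaiter, 2000; Désidéri, 2012). If every objective is strongly convex in all variables, MGDA converges linearly, at a rate that depends only on the condition number (Fliege et al., 2019; Tanabe et al., 2023).

That assumption fails as soon as one objective ignores one variable, and MGDA can then stop at a dominated point. Hu and Yu (2025) repair this by merging variables until the function-variable graph is acyclic, and then descending in each block separately. Any descent rule may be used within a block. Their parallel version, RP-MGDA, drives a block-wise residual to zero at rate $O(1/\sqrt T)$. Its fixed points are Pareto optimal when each objective is strictly convex in its own blocks.

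How much faster can this scheme be made? One might expect that strong convexity in each objective's own blocks restores the usual $O(\kappa\log(1/\varepsilon))$ iteration count, since all blocks move at once. We show that it does not. Every objective can veto the motion of its blocks, and the vetoes can be arranged so that the blocks must take turns.

Our contributions are as follows. All concern acyclic graphs and objectives that are smooth and strongly convex in their own blocks.

- **A lower bound for the whole scheme.** For $\kappa$ above a constant and $\varepsilon$ below a constant, block-wise descent with a fixed Armijo constant needs $\Omega(k\kappa(k+\log(1/\varepsilon)))$ rounds on a chain (Theorem 1). Directions, step sizes and block orders are otherwise arbitrary.
- **Optimality of the known rate.** For these methods, the $O(1/\sqrt T)$ bound of Hu and Yu cannot be improved uniformly in $k$, even at a fixed condition number (Corollary 1).
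- **A lower bound for the multi-task graph.** For $\kappa\ge k^4$, RP-MGDA with steps at most $1/L$ loses the factor $k$ with just one shared scalar and one private scalar per task (Theorem 2).
- **A matching upper bound.** RP-MGDA with step $1/L$ needs $O(k\kappa((D+1)\log(2k\kappa)+\log(1/\varepsilon)))$ iterations on graphs of diameter $D$ (Theorem 3). Both terms are sharp when $D\ge2$, $\kappa\ge k^4$ and $\varepsilon\le1/\kappa$ (Corollary 2).

## 2 Related Works

**Complexity of gradient-based MOO.** Fliege et al. (2019) and Tanabe et al. (2023) prove linear rates under strong convexity in all variables, and Chen et al. (2024) improve the dependence on conditioning. Sampaio (2025) lifts scalar hard instances to MOO and obtains an $\Omega(\sqrt\kappa\log(1/\varepsilon))$ bound for span methods. Our bounds concern a different class of methods. They are linear in $\kappa$, grow with the number of blocks, and do not rely on hiding information.

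**Block methods.** The closest work is Hu and Yu (2025), whose update on a star is that of Sener and Koltun (2018). Recent block coordinate methods for MOO address Hölder-smooth nonconvex problems (Santa Cruz Calderón et al., 2026) and stochastic alternation between blocks and objectives (Tran and Vicente, 2026). For one objective, dimension factors are known for cyclic coordinate descent (Sun and Ye, 2021), and block-count factors occur in analyses of Jacobi schemes (Ding et al., 2026). Our factor has another cause: with one objective, RP-MGDA is gradient descent and loses nothing. We know of no published lower bound in which the common descent requirement costs a factor $k$.

**Related constructions.** When local Pareto improvements suffice for global efficiency is a classical question in exchange economies (Goldman and Starr, 1982). Chains of curved valleys are familiar from Nesterov's nonconvex Chebyshev–Rosenbrock function (Gürbüzbalaban and Overton, 2012). Our valleys bend slowly enough to remain strongly convex. The narrow moving front in our chain resembles a kink in the Frenkel–Kontorova model.

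## 3 Preliminaries

This section fixes the problem class, recalls RP-MGDA, and defines the methods covered by our main lower bound.

### 3.1 Acyclic Instances

Write $\mathbf w=(\mathbf w_1,\dots,\mathbf w_k)$ in blocks. Objective $f_i$ depends on a nonempty set $I_i$ of blocks, and each set $F_j=\{i:j\in I_i\}$ is nonempty. The dependency graph joins objective $i$ to block $j$ when $j\in I_i$.

**Definition 1** (Instance). *An instance has an acyclic dependency graph, and each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient as a function of $\mathbf w_{I_i}$. We put $\kappa=L/\mu$. The diameter $D$ is the largest number of objectives on a path between two blocks.*

This is the quantitative form of the hypothesis in Theorem 2 of Hu and Yu. Our hard instances have scalar blocks and are already acyclic, so their partitioning procedure returns exactly these blocks.

### 3.2 MGDA with Refined Partition

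Let $\mathbf d_j(\mathbf w)$ be the point of least norm in $\operatorname{conv}\{\nabla_jf_i(\mathbf w):i\in F_j\}$, and let $\mathbf d=(\mathbf d_1,\dots,\mathbf d_k)$. A point is *refined Pareto stationary* when $\mathbf d(\mathbf w)=\mathbf 0$. The projection inequality gives
$$\langle\nabla_jf_i(\mathbf w),\mathbf d_j(\mathbf w)\rangle\ge\|\mathbf d_j(\mathbf w)\|^2\qquad(i\in F_j).\tag{1}$$
RP-MGDA updates all blocks simultaneously by $\mathbf w_j^{t+1}=\mathbf w_j^t-\eta_j\mathbf d_j(\mathbf w^t)$. For $\eta_j=1/L$, Hu and Yu (2025, Theorem 3 and its proof) show, without convexity, that
$$\min_{t<T}\|\mathbf d(\mathbf w^t)\|^2\le\frac{2L\Gamma}{T},\qquad\Gamma:=\sum_i\big(f_i(\mathbf w^0)-\inf f_i\big).\tag{2}$$

### 3.3 Block-wise Descent

**Definition 2** (Block-wise descent). *Fix $\sigma\in(0,1/2]$. A move from $\mathbf w$ to $\mathbf w+\boldsymbol\Delta$ is admissible if:*

- **(A1)** *for every $j$, changing only block $j$ by $\boldsymbol\Delta_j$ increases no objective;*
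- **(A2)** *for every $i$, $f_i(\mathbf w+\boldsymbol\Delta)\le f_i(\mathbf w)+\sigma\langle\nabla f_i(\mathbf w),\boldsymbol\Delta\rangle$.*

*A round is either one admissible move or one sweep. A sweep visits each block at most once, in any order, and each visit consists of finitely many admissible moves of that block alone. A $\sigma$-descent sequence $\mathbf w^0,\mathbf w^1,\dots$ advances by one round at a time.*

Condition (A1) expresses the decomposition, and (A2) is the Armijo condition. By (1) and smoothness, RP-MGDA with $\eta_j\le1/L$ satisfies both with $\sigma=1/2$. Cyclic and randomized block updates also qualify, for any common descent direction with Armijo backtracking. The definition places no limit on the information or computation used to choose a move.

## 4 Illustrative Examples

Two small examples show how blocks make each other wait. Both use the following observation.

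**Lemma 1** (Barrier). *Let $w_j\ge a$ be a scalar block. Suppose some $i\in F_j$ has $\partial_jf_i\le0$ at the point obtained from $\mathbf w$ by replacing $w_j$ with $a$. Then an RP-MGDA step with $\eta_j\le1/L$ keeps $w_j\ge a$.*

Indeed, $d_j\le\max\{0,\partial_jf_i(\mathbf w)\}\le L(w_j-a)$.

Below, $g\ge9$, and $\psi_b$ is the convex function with $\psi_b(0)=0$ and $\psi_b'(s)=\min\{b,\max\{0,s\}\}$.

**Example 1** (Waiting). *Let $f(x,y)=x^2-xy+y^2+\psi_{2g}(g^2(x-1)-y)$. If $x\ge1+3/g$, then $\partial_yf(x,g)=-x<0$, so $y$ cannot cross $g$ from above. If $y\ge2$, then $\partial_xf(1,y)=2-y\le0$, so $x$ cannot cross $1$. Thus $y$ waits until $x$ is almost $1$, and then $x$ waits while $y$ falls from $g$ to $2$. Since $\partial_yf\le2y$ for $x\ge0$, this takes $\Omega(L\log g)$ steps.*

If many objectives share $x$ and have different thresholds, these waiting times add up.

**Example 2** (Amplification). *Let $f(x,z)=\frac12(x^2+z^2)+\psi_1(g^2x-z)$. Then $\partial_zf(x,a)\le0$ whenever $0\le a\le\min\{1,gx\}$, because $g^2x-a\ge a$. Along a path of $h$ such objectives started at $\mathbf 1$, the last variable cannot fall below $1$ until the first has fallen below $g^{-h}$.*

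## 5 Lower Bounds for Block-wise Descent

Lemma 1 relies on short steps. Our main theorem also covers long steps, overshooting and inner loops. All remaining proofs are in Appendix A.

**Theorem 1.** *For each $\sigma\in(0,1/2]$ there are constants $c\in(0,1)$ and $C>0$ with the following property. For every $k\ge6$ and $\kappa\ge10^4/\sigma^2$, there is an instance with $k$ scalar blocks, objectives $f_i(w_i,w_{i+1})$ for $1\le i<k$, and $(\mu,L)=(1/2,\kappa/2)$, such that:*

1. *every $f_i$ has minimum value $0$ at the origin, and $f_i(1,1)\le2$;*
2. *every $\sigma$-descent sequence from $\mathbf w^0=\mathbf 1$ satisfies, for all $t\ge0$,*
$$\|\mathbf d(\mathbf w^t)\|\ge c\,e^{-Ct/(k\kappa)},\qquad\frac{\|\mathbf w^t\|}{\|\mathbf w^0\|}\ge c\min\big\{1,\;e^{k/48-Ct/(k\kappa)}\big\}.\tag{3}$$

*The origin is the only Pareto optimal point. For $\varepsilon\le c^2$, reaching $\|\mathbf w^t\|\le\varepsilon\|\mathbf w^0\|$ therefore takes $\Omega_\sigma(k\kappa(k+\log(1/\varepsilon)))$ rounds.*

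The proof confines each pair of neighbours to a narrow valley. Straight valleys limit the speed of $\log w_j$ to $O(1/\kappa)$ per round. On a third of the chain, gently oscillating valleys allow only $O(1)$ of the values $\log w_j$ to lie in a certain periodic set at any one time. Each variable must cross that set once per period, so the crossings happen essentially one after another. The rest of the chain amplifies the error, as in Example 2.

**Corollary 1.** *For each $\sigma\in(0,1/2]$ there is $c'>0$ such that, for all $\kappa\ge10^4/\sigma^2$ and $T\ge6\kappa$, some instance with condition number $\kappa$ and $\lceil T/\kappa\rceil$ blocks satisfies*
$$\min_{t\le T}\|\mathbf d(\mathbf w^t)\|^2\ge c'\,\frac{L\Gamma}{T}$$
*for every $\sigma$-descent sequence from $\mathbf 1$.*

To see this, take $k=\lceil T/\kappa\rceil$ in Theorem 1. Then $L\Gamma/T\le k\kappa/T\le2$, while (3) gives $\|\mathbf d(\mathbf w^t)\|\ge ce^{-C}$ for $t\le T$. Hence neither strong convexity nor a better block-wise descent rule improves (2) uniformly in $k$.

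A long chain is not needed for RP-MGDA to lose the factor $k$.

**Theorem 2.** *Let $n\ge4$ and $h\ge0$ be integers, let $g\ge\max\{n,9\}$, and put $\kappa=g^4+4$. There is an instance with $(\mu,L)=(1,\kappa)$, $n+h+1$ scalar blocks and diameter $\max\{2,h+1\}$, whose objectives are all minimized at the origin, such that RP-MGDA from $\mathbf 1$ with any step sizes in $[0,1/L]$ satisfies*
$$\|\mathbf w^t\|\ge\min\big\{1,\;g^{h-2}e^{-32t/(n\kappa)}\big\}\qquad(t\ge0).\tag{4}$$
*For $h=0$, the objectives have the multi-task form $f_i(x,y_i)$, $1\le i\le n$.*

## 6 Matching the Lower Bounds with RP-MGDA

The next theorem shows that vetoes can do essentially no more harm than this. It allows conflicting objectives and blocks of any dimension.

**Theorem 3.** *On every instance, RP-MGDA with $\eta_j=1/L$ converges to a Pareto optimal point $\mathbf w^\infty$ with $f_i(\mathbf w^\infty)\le f_i(\mathbf w^0)$ for all $i$. With $R=(13k\kappa)^{3(D+1)}$,*
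$$\|\mathbf d(\mathbf w^t)\|\le Re^{-t/(16k\kappa)}\|\mathbf d(\mathbf w^0)\|,\qquad\|\mathbf w^t-\mathbf w^\infty\|\le Re^{-t/(16k\kappa)}\|\mathbf w^0-\mathbf w^\infty\|.$$

The usual contraction argument does not apply, because its natural norm depends on multipliers that change at every step. We instead track the discounted future motion of each block. At every step, some block with non-negligible future motion uses up a $1/(4\kappa)$ fraction of it. A geometric mean over the $k$ blocks then gives the rate.

**Corollary 2.** *Let $k\ge10$, $2\le D\le k-1$, $\kappa\ge k^4$ and $0<\varepsilon\le1/\kappa$. Consider instances with $k$ blocks, diameter at most $D$ and condition number $\kappa$. The worst-case number of iterations that RP-MGDA with step $1/L$ needs to reach $\|\mathbf w^t-\mathbf w^\infty\|\le\varepsilon\|\mathbf w^0-\mathbf w^\infty\|$ is*
$$\Theta\big(k\kappa\,(D\log\kappa+\log(1/\varepsilon))\big),$$
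*with absolute constants.*

We add two remarks.

**1)** By Theorems 1 and 3, the worst-case linear rate $1-\Theta(1/(k\kappa))$ of RP-MGDA is optimal among block-wise descent methods, for fixed $\sigma$ and $\kappa\ge10^4/\sigma^2$. On chains, its initial delay is also optimal, up to a factor $\log(k\kappa)$.

**2)** The hard instances are easy if descent is not required. Replace $\mathbf d_j$ by the average of $\nabla_jf_i$ over $i\in F_j$. The result is gradient descent on $\sum_if_i$ in the norm $(\sum_j|F_j|\|\mathbf w_j\|^2)^{1/2}$, in which the sum is $\mu$-strongly convex and $L$-smooth. It solves the chain of Theorem 1 in $O(\kappa\log(2/\varepsilon))$ steps.

## 7 Conclusion and Discussion

Refined partitioning makes Pareto optimality reachable by separate descent steps. We showed that in the worst case it costs a factor $k$ in the linear rate, together with an initial delay that grows with the diameter. No block-wise descent rule with a fixed Armijo constant avoids these costs.

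Theorem 1 is not an oracle lower bound. It leaves room for coordinated moves that violate (A1), and for nonmonotone methods. Its constants are very conservative and deteriorate as $\sigma\to0$. Two questions remain open: the logarithmic gap in the initial delay when $\kappa$ is small relative to $k$, and the exact rate on stars when $\kappa<k^4$.

## A Deferred Proofs

### A.1 Valleys That Admissible Moves Cannot Leave

Fix $\sigma\in(0,1/2]$, a stiffness $K\ge K_0:=4000/\sigma^2$, and a profile $\phi\in\{0,\sin,-\tanh\}$. Each profile has $\phi(0)=0$ and $|\phi|,|\phi'|,|\phi''|\le1$. Define
$$\alpha(\rho)=\tfrac12\phi\Big(\frac{\rho}{2K}\Big),\qquad\theta=\arctan e^{-\alpha},\qquad\mathbf a=(-\sin\theta,\cos\theta),\qquad Q=I+K\mathbf a\mathbf a^\top.$$
Since $e^{1/2}<\sqrt3$, both $\sin\theta$ and $\cos\theta$ are at least $1/2$. For $\mathbf w\in\mathbb R^2\setminus\{\mathbf 0\}$, write $r=\|\mathbf w\|$ and $\rho=-\ln r$, and set
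$$G_{K,\phi}(\mathbf w)=\tfrac12\mathbf w^\top Q(\rho)\mathbf w,\qquad G_{K,\phi}(\mathbf 0)=0,\qquad p=\langle\mathbf a(\rho),\mathbf w\rangle.$$

**Lemma 2.** *The function $G=G_{K,\phi}$ is $\frac12$-strongly convex and $(K+\frac32)$-smooth, with minimizer $\mathbf 0$. For $\mathbf w\ne\mathbf 0$ and $\mathbf a=\mathbf a(\rho)$,*
$$\|\nabla G(\mathbf w)-Kp\,\mathbf a\|\le2r,\qquad\nabla^2G(\mathbf w')\succeq K\mathbf a\mathbf a^\top\ \text{ whenever }\|\mathbf w'-\mathbf w\|\le r/2.\tag{5}$$

*Proof.* We have $|d\theta/d\alpha|\le1/2$ and $|d^2\theta/d\alpha^2|\le1/4$. Hence $|\theta'|\le1/(8K)$ and $|\theta''|\le5/(64K^2)$. It follows that
$$\|Q'\|=K|\theta'|\le\tfrac18,\qquad\|Q''\|\le K(|\theta''|+2\theta'^2)\le\tfrac18.$$
With $\mathbf e=\mathbf w/r$, differentiation gives
$$\nabla G=Q\mathbf w-\tfrac12(\mathbf e^\top Q'\mathbf e)\mathbf w,$$
$$\nabla^2G=Q-Q'\mathbf e\mathbf e^\top-\mathbf e\mathbf e^\top Q'-\tfrac12(\mathbf e^\top Q'\mathbf e)(I-2\mathbf e\mathbf e^\top)+\tfrac12(\mathbf e^\top Q''\mathbf e)\mathbf e\mathbf e^\top.$$
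The first identity gives the gradient bound in (5), and shows that $G$ is $C^1$ with $\nabla G(\mathbf 0)=\mathbf 0$. The second gives $\|\nabla^2G-Q\|\le3/8$ away from the origin, which yields the convexity and smoothness constants.

If $\|\mathbf w'-\mathbf w\|\le r/2$, then $\rho$ changes by at most $\ln2$. Thus $\|\nabla^2G(\mathbf w')-Q(\rho)\|\le1/2$, which proves the Hessian bound. $\square$

Put $\gamma=40/(\sigma K)$, so that $80/K\le\gamma\le\sigma/100\le1/200$. The *valley* of $G$ is
$$\mathcal V=\{\mathbf w\in(0,\infty)^2:|p|\le\gamma r\}.$$
At $(1,1)$ we have $|\theta-\pi/4|\le(\ln\sqrt2)/(8K)$, so $|p|\le1/K$. Hence $(1,1)\in\mathcal V$ and $G(1,1)\le2$.

**Lemma 3.** *Let $\mathbf w=(x,y)\in\mathcal V$, $u=-\ln x$ and $v=-\ln y$.*

1. *We have $|v-u-\alpha(u)|\le5\gamma$.*
2. *Every move from $\mathbf w$ that is admissible for $G$ ends in $\mathcal V$, and changes each of $u,v$ by at most $32\gamma$.*

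*Proof.* Write $\mathbf w=s(\cos\theta,\sin\theta)+p\,\mathbf a$. Then $s\ge r\sqrt{1-\gamma^2}$, so $x,y\ge0.49r$. Also
$$\frac yx=e^{-\alpha(\rho)}\,\frac{1+(p/s)\cot\theta}{1-(p/s)\tan\theta},$$
so $|v-u-\alpha(\rho)|\le4\gamma$. Since $|u-\rho|\le1$ and $|\alpha'|\le1/(4K)\le\gamma$, part 1 follows.

For part 2, we first bound the move $\boldsymbol\Delta$. By (5), changing one coordinate by $\xi$, with $|\xi|\le r/2$, changes $G$ by at least
$$-(K|p|+2r)|\xi|+K\xi^2/8.$$
This is positive for $8|p|+16r/K<|\xi|\le r/2$, which is a nonempty range. By convexity, $G$ also increases for all larger $|\xi|$. Thus (A1) implies
$$\|\boldsymbol\Delta\|\le12|p|+24r/K\le13\gamma r.\tag{6}$$
As $x,y\ge0.49r$, both coordinates stay positive and their logarithms change by at most $32\gamma$.

The move changes $\rho$ by at most $2\|\boldsymbol\Delta\|/r$, and hence changes $\mathbf a$ by at most $\|\boldsymbol\Delta\|/(4Kr)$. The new radius lies between $r-\|\boldsymbol\Delta\|$ and $2r$. So the new value of $|p|$ is at most $|p+\langle\mathbf a,\boldsymbol\Delta\rangle|+\gamma\|\boldsymbol\Delta\|$, and it suffices to prove
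$$|p+\langle\mathbf a,\boldsymbol\Delta\rangle|+2\gamma\|\boldsymbol\Delta\|\le\gamma r.\tag{7}$$

*Case $K|p|\le4r$.* By (6), $\|\boldsymbol\Delta\|\le72r/K$. The left side of (7) is then at most $80r/K\le\gamma r$.

*Case $K|p|>4r$.* Each coordinate of $Kp\,\mathbf a$ exceeds $2r$ in magnitude. By (5), it has the same sign as the corresponding coordinate of $\nabla G$. By (A1) and convexity, $\Delta_j\,\partial_jG\le0$ for $j=1,2$. So both terms of $p\langle\mathbf a,\boldsymbol\Delta\rangle$ are nonpositive, and
$$q:=|\langle\mathbf a,\boldsymbol\Delta\rangle|\ge\|\boldsymbol\Delta\|/2.$$
Now (5) and (A2) give
$$\tfrac K2q^2\le G(\mathbf w+\boldsymbol\Delta)-G(\mathbf w)-\langle\nabla G,\boldsymbol\Delta\rangle\le-(1-\sigma)\langle\nabla G,\boldsymbol\Delta\rangle\le(1-\sigma)(K|p|+4r)q.$$
Therefore $q\le2(1-\sigma)|p|+8r/K$.

The left side of (7) is at most $\big||p|-q\big|+4\gamma q$. If $q\le|p|$, this is at most $|p|\le\gamma r$. If $q>|p|$, we use $4\gamma\le\sigma/2$ and $\sigma\gamma=40/K$ to bound it by
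$$(1+\sigma/2)q-|p|\le(1-\sigma)|p|+10r/K\le\gamma r.\qquad\square$$

### A.2 Proof of Theorem 1

**The instance.** Put $n=\lfloor k/6\rfloor\ge k/12$, $K_1=(\kappa-3)/2\ge K_0$ and $P=2K_0$. Name the first $6n$ variables $x_1,y_1,\dots,x_{3n},y_{3n}$, in this order. The objectives are:

- $G_{K_1,0}(x_j,y_j)$ for $1\le j\le3n$;
- $G_{K_0,\sin}(y_j,x_{j+1})$ for $1\le j<n$;
- $G_{K_0,-\tanh}(y_j,x_{j+1})$ for $n\le j<3n$.

Append the remaining variables, at most five, linking each to its predecessor by $G_{K_1,0}$. Section A.1 gives the stated $\mu$ and $L$, and part 1 of the theorem.

At $\mathbf 1$, every adjacent pair lies in its valley. By Lemma 3 this remains true after every admissible move, including those inside a sweep. Let $u_j=-\ln x_j$. Two applications of Lemma 3(1), each with error at most $1/40$, show that at all times
$$\big|u_{j+1}-u_j-\tfrac12\phi_j(u_j/P)\big|\le\tfrac1{16},\tag{8}$$
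where $\phi_j=\sin$ for $j<n$ and $\phi_j=-\tanh$ for $j\ge n$.

**A speed limit.** Let $\gamma_1=40/(\sigma K_1)$. In one round, each $u_j$ changes by at most
$$\delta:=32\gamma_1\le\min\{1,\,3840/(\sigma\kappa)\}.$$
For a single move, this is Lemma 3(2). In a sweep, $x_j$ changes only during its own visit. During that visit $y_j$ is fixed, and $u_j$ stays within $5\gamma_1$ of $-\ln y_j$.

**Few variables are in transit at once.** Fix a time, and let $Z=\{u:\sin(u/P)\ge1/2\}$. We claim that
$$|u_j-u_1|\le2\pi P\ \text{ for all }j\le n,\qquad\#\{j\le n:u_j\in Z\}\le36P.\tag{9}$$

Let $j<n$. If $b\in Z$ and $u_j>b$, then $u_{j+1}>b$. For $u_j\ge b+1$ this holds because increments in (8) are smaller than $1$ in magnitude. Otherwise $\sin(u_j/P)\ge1/4$, and the increment is positive. Symmetrically, if $\sin(b/P)\le-1/2$ and $u_j<b$, then $u_{j+1}<b$.

There is a barrier of the first kind within $2\pi P$ below $u_1$, and one of the second kind within $2\pi P$ above it. This proves the first claim.

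The interval $[u_1-2\pi P,u_1+2\pi P]$ meets at most three components of $Z$, each of length $2\pi P/3$. Inside a component, the sequence increases by at least $3/16$ per index. Once it passes the right endpoint, it never returns. Each component therefore contains at most $32\pi P/9+1\le12P$ terms, which proves (9).

**Total progress.** Let $H(u)$ be the length of the set $\{v\in[0,u]:\sin(v/P)\ge\sqrt3/2\}$, with $H(u)=0$ for $u\le0$. The function $H$ is $1$-Lipschitz and satisfies $H(u)\ge(u-2\pi P)/6$. If $u\notin Z$, then $H$ is constant on $[u-1,u+1]$.

By the speed limit and (9), the sum $\sum_{j\le n}H(u_j)$ grows by at most $36P\delta$ per round. It starts at $0$. After $t$ rounds, some $j\le n$ therefore has $u_j\le2\pi P+216P\delta t/n$. Using (9) again,
$$u_j\le U:=6\pi P+\frac{Ct}{k\kappa}\qquad(j\le n),\tag{10}$$
where $C=216\cdot12\cdot3840\,P/\sigma$ depends only on $\sigma$.

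**Amplification.** The map $u\mapsto u-\frac12\tanh(u/P)+\frac1{16}$ is increasing, and it is at most $u-\frac14$ for $u\ge P$. Hence (8) gives $u_{j+1}\le\max\{u_j,P\}-\frac14$ for $j\ge n$. By induction,
$$u_{n+l}\le\max\{P,\,U-l/4\}\qquad(0\le l\le2n).\tag{11}$$
Applying this to $x_{2n},\dots,x_{3n}$ gives $\|\mathbf w^t\|\ge\sqrt n\,e^{-\max\{P,U-n/4\}}$. Since $\|\mathbf w^0\|=\sqrt k$, the second bound in (3) follows with $c=e^{-6\pi P-2}$.

**The residual.** By (10), (11) and Lemma 3(1), all $k$ variables are at least $e^{-U-1}$. Each objective is $\frac12$-strongly convex with minimizer $\mathbf 0$, so
$$w_i\,\partial_if_i+w_{i+1}\,\partial_{i+1}f_i\ge\tfrac12(w_i^2+w_{i+1}^2).$$
Thus $\partial_jf_i<w_j/2$ holds for at most one of the two variables of $f_i$. There are $k$ variables and only $k-1$ objectives. Some $j$ therefore has $\partial_jf_i\ge w_j/2$ for all $i\in F_j$. For this $j$ we get $d_j\ge\frac12e^{-U-1}$, which proves the first bound in (3). $\square$

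### A.3 Proof of Theorem 2

**The instance.** Let $c_\ell=g^{-1-4\ell/n}$ for $\ell\ge0$. For $1\le i\le n$, define
$$\Psi_i(s)=\sum_{\ell\ge1,\ \ell\equiv i\ (\mathrm{mod}\ n)}\psi_{2gc_\ell}(s-g^2c_\ell),\qquad f_i(x,y_i)=x^2-xy_i+y_i^2+\Psi_i(g^2x-y_i).$$
For fixed $i$, consecutive thresholds differ by the factor $g^4$, so the intervals $[g^2c_\ell,(g^2+2g)c_\ell]$ are disjoint. Hence $\Psi_i$ is convex with $1$-Lipschitz derivative. The Hessian of the quadratic part has eigenvalues $1$ and $3$. So $f_i$ is $1$-strongly convex and $(g^4+4)$-smooth.

Put $z_0=x$. For $1\le l\le h$, add a variable $z_l$ and the objective of Example 2 on $(z_{l-1},z_l)$. These objectives obey the same convexity and smoothness bounds. All objectives are nonnegative and vanish at the origin.

**Each threshold takes time.** Let $t_\ell$ be the first time at which $x^t<c_\ell$, possibly infinite. Fix $\ell\ge1$ with $t_\ell<\infty$, and let $i\equiv\ell\pmod n$.

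If $x\ge c_{\ell-1}$, then
$$g^2x-gc_\ell-g^2c_\ell\ge\Big(\frac{4g^2\ln g}{n}-g\Big)c_\ell\ge2gc_\ell.$$
So $\Psi_i'(g^2x-gc_\ell)\ge2gc_\ell$, and $\partial_yf_i(x,gc_\ell)<0$. Since $y_i^0=1\ge gc_\ell$, Lemma 1 gives
$$y_i^t\ge gc_\ell\qquad(t\le t_{\ell-1}).\tag{12}$$

If $y\ge3c_\ell$, then only the thresholds $c_{\ell+n},c_{\ell+2n},\dots$ contribute to $\Psi_i'(g^2c_\ell-y)$. Therefore
$$\partial_xf_i(c_\ell,y)\le2c_\ell-y+\frac{2g^3}{g^4-1}c_\ell\le0.$$
By Lemma 1, $x$ cannot cross $c_\ell$ while $y_i\ge3c_\ell$. So $y_i^{t_\ell-1}<3c_\ell$, and (12) forces $t_\ell-1>t_{\ell-1}$.

For $t_{\ell-1}\le t<t_\ell$ we have $x^t>0$, and hence $\partial_yf_i\le2y_i^t$. This gives $y_i^{t+1}\ge(1-2/\kappa)y_i^t\ge e^{-4/\kappa}y_i^t$. Consequently
$$t_\ell-t_{\ell-1}\ge\frac\kappa4\ln\frac g3\ge\frac\kappa8\ln g.$$
Given $t$, choose $\ell=\lfloor8t/(\kappa\ln g)\rfloor+1$. Then $t<t_\ell$. Since $n\ge4$,
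$$x^t\ge c_\ell\ge b_t:=g^{-2}e^{-32t/(n\kappa)}.$$

**The tail.** We show by induction on $t$ that $z_l^t\ge\min\{1,g^lb_t\}$ for all $l$. This holds for $t=0$, and it holds for $l=0$ at all times.

Assume it at time $t$, let $l\ge1$, and put $a=\min\{1,g^lb_t\}$. Then $z_l^t\ge a$ and $a\le\min\{1,gz_{l-1}^t\}$. Example 2 and Lemma 1 give $z_l^{t+1}\ge a\ge\min\{1,g^lb_{t+1}\}$. Taking $l=h$ proves (4). $\square$

### A.4 Proof of Theorem 3

The first lemma is the rescaling argument behind Theorem 1 of Hu and Yu (2025), stated for a subset of blocks.

**Lemma 4.** *Let $S$ be a nonempty set of blocks, and let $\boldsymbol\lambda^j$ be a probability vector on $F_j$ for each $j\in S$. There is a probability vector $\boldsymbol\lambda$ on $F_S=\bigcup_{j\in S}F_j$ such that, with $\Lambda_j=\sum_{i\in F_j}\lambda_i$,*
$$\lambda_i=\Lambda_j\lambda_i^j\qquad(j\in S,\ i\in F_j).$$

*Proof.* Suppose first that all $\lambda_i^j$ are positive. Root each tree of the graph on $S\cup F_S$ at a block, and give that block $\Lambda_j=1$. Moving outward, the required identity on each edge determines the value at the new vertex. Summing the identities over $i\in F_j$ confirms the formula for $\Lambda_j$. Finally, normalize.

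In general, approximate each $\boldsymbol\lambda^j$ by positive vectors and take a convergent subsequence of the resulting vectors $\boldsymbol\lambda$. $\square$

Rescale the objectives so that $L=1$ and $\mu=1/\kappa$. At a point $\mathbf w$, apply Lemma 4 to weights that represent the vectors $\mathbf d_j(\mathbf w)$. For every $\mathbf z$ that agrees with $\mathbf w$ outside $S$, strong convexity gives
$$\sum_{i\in F_S}\lambda_i\big(f_i(\mathbf z)-f_i(\mathbf w)\big)\ge\sum_{j\in S}\Lambda_j\Big(\langle\mathbf d_j(\mathbf w),\mathbf z_j-\mathbf w_j\rangle+\frac{\|\mathbf z_j-\mathbf w_j\|^2}{2\kappa}\Big)\ge-\frac\kappa2\sum_{j\in S}\Lambda_j\|\mathbf d_j(\mathbf w)\|^2.\tag{13}$$

Write $\mathbf d^t=\mathbf d(\mathbf w^t)$. The iterates are bounded, because every objective is nonincreasing along them and coercive in its own blocks. Set
$$N=8k\kappa,\qquad\beta=e^{-1/N},\qquad\tau=\frac1{32kN^2},$$
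and define
$$E_j(t)=\sum_{s\ge0}\beta^s\|\mathbf d_j^{t+s}\|^2,\qquad\bar E(t)=\max_jE_j(t).$$
These sums are finite, and
$$E_j(t+1)=\big(E_j(t)-\|\mathbf d_j^t\|^2\big)/\beta.\tag{14}$$

**Lemma 5.** *At every time $t$, some block $j$ satisfies $E_j(t)\ge\tau^D\bar E(t)$ and $\|\mathbf d_j^t\|^2\ge E_j(t)/(4\kappa)$.*

*Proof.* Shift time so that $t=0$. Write $E_j=E_j(0)$ and $E_A=\sum_{j\in A}E_j$.

Choose a block with $E_j=\bar E$, and root its tree there. Build a set $S$ from the root downward. The root belongs to $S$. If an objective has its parent block $p$ in $S$, add to $S$ those of its child blocks $l$ with $E_l\ge\tau E_p$. Every $j\in S$ then has $E_j\ge\tau^D\bar E$.

Fix $i\in F_S$, and put $A=I_i\cap S$ and $B=I_i\setminus S$. The parent block of $i$ lies in $A$, so $E_B\le k\tau E_A$.

Let $\mathbf z^s$ agree with $\mathbf w^s$ on $S$ and with $\mathbf w^0$ elsewhere, and put $b_s=\|\mathbf w_B^s-\mathbf w_B^0\|$. Then $\|\nabla f_i(\mathbf z^s)-\nabla f_i(\mathbf w^s)\|\le b_s$. Smoothness and (1) give
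$$f_i(\mathbf z^s)-f_i(\mathbf z^{s+1})\ge\tfrac12\|\mathbf d_A^s\|^2-b_s\|\mathbf d_A^s\|\ge\tfrac14\|\mathbf d_A^s\|^2-b_s^2.$$

Next,
$$\beta^{s/2}b_s\le\sum_{r<s}\beta^{(s-r)/2}\,\beta^{r/2}\|\mathbf d_B^r\|,\qquad\sum_{l\ge1}\beta^{l/2}\le2N.$$
Young's convolution inequality yields $\sum_s\beta^sb_s^2\le4N^2E_B\le E_A/8$. Hence
$$\sum_{s\ge0}\beta^s\big(f_i(\mathbf z^s)-f_i(\mathbf z^{s+1})\big)\ge E_A/8.$$

Take the weights in (13) at $\mathbf w^0$, and let $\tilde f=\sum_{i\in F_S}\lambda_if_i$. Multiply the last inequality by $\lambda_i$, sum over $i$, and sum by parts in $s$. This gives
$$\frac18\sum_{j\in S}\Lambda_jE_j\le(1-\beta)\sum_{s\ge0}\beta^s\big(\tilde f(\mathbf w^0)-\tilde f(\mathbf z^{s+1})\big)\le\frac\kappa2\sum_{j\in S}\Lambda_j\|\mathbf d_j^0\|^2,$$
where the second step is (13). The $\Lambda_j$ are nonnegative and not all zero. So some $j\in S$ has $E_j\le4\kappa\|\mathbf d_j^0\|^2$. $\square$

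**The rate.** Let $\tilde E_j(t)=\max\{E_j(t),\frac12\tau^D\bar E(t)\}$, and let $\Phi(t)$ be the geometric mean of these $k$ numbers.

By (14), every block has $\tilde E_j(t+1)\le\tilde E_j(t)/\beta$. The block from Lemma 5 satisfies the stronger bound
$$\tilde E_j(t+1)\le\beta^{-1}\max\Big\{1-\frac1{4\kappa},\frac12\Big\}E_j(t)=\beta^{-1}\Big(1-\frac1{4\kappa}\Big)\tilde E_j(t).$$
Therefore $\Phi(t+1)\le e^{1/N-1/(4k\kappa)}\Phi(t)=e^{-1/N}\Phi(t)$.

We also have $\frac12\tau^D\bar E\le\Phi\le\bar E$, and Lemma 5 gives $\bar E(0)\le4\kappa\tau^{-D}\|\mathbf d^0\|^2$. Combining these facts,
$$\|\mathbf d^t\|^2\le k\bar E(t)\le N\tau^{-2D}e^{-t/N}\|\mathbf d^0\|^2.\tag{15}$$
The steps are thus summable. The iterates converge to a point $\mathbf w^\infty$, and
$$\|\mathbf w^t-\mathbf w^\infty\|\le3N^{3/2}\tau^{-D}e^{-t/(2N)}\|\mathbf d^0\|.\tag{16}$$

Each function $\mathbf w\mapsto\|\mathbf d_j(\mathbf w)\|$ is a minimum of $1$-Lipschitz functions, so it is $1$-Lipschitz. Hence $\mathbf d(\mathbf w^\infty)=\mathbf 0$ and $\|\mathbf d^0\|\le\sqrt k\,\|\mathbf w^0-\mathbf w^\infty\|$. Since
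$$3N^{3/2}\sqrt k\le\tau^{-1}=2048k^3\kappa^2\le(13k\kappa)^3,$$
inequalities (15) and (16) give both bounds of the theorem.

**The limit.** Descent gives $f_i(\mathbf w^\infty)\le f_i(\mathbf w^0)$ for all $i$. For any $\mathbf z\ne\mathbf w^\infty$, apply the first inequality of (13) at $\mathbf w^\infty$, with $S=\{j:\mathbf z_j\ne\mathbf w_j^\infty\}$. Its right side is positive, so some objective is strictly larger at $\mathbf z$. Thus $\mathbf w^\infty$ is Pareto optimal, in agreement with Theorem 2 of Hu and Yu. $\square$

### A.5 Proof of Corollary 2

The upper bound follows from Theorem 3, because $\ln(13k\kappa)=O(\ln\kappa)$.

For the lower bound, apply Theorem 2 with
$$h=\min\{D-1,\lfloor(k-1)/2\rfloor\},\qquad n=k-1-h,\qquad g=(\kappa-4)^{1/4}.$$
Then $h\ge D/3$, $n\ge(k-1)/2\ge4$, and $g\ge k-1\ge\max\{n,9\}$. The diameter is at most $D$. The origin is the only Pareto optimal point, so $\mathbf w^\infty=\mathbf 0$.

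Suppose $\|\mathbf w^t\|\le\varepsilon\|\mathbf w^0\|=\varepsilon\sqrt k$. Since $\varepsilon\sqrt k<1$, inequality (4) gives $g^{h-2}e^{-32t/(n\kappa)}\le\varepsilon\sqrt k$. Using $g^2\sqrt k\le\kappa^{5/8}\le\varepsilon^{-5/8}$, we conclude that
$$t\ge\frac{n\kappa}{32}\Big(h\ln g+\frac38\ln\frac1\varepsilon\Big)=\Omega\big(k\kappa(D\log\kappa+\log(1/\varepsilon))\big).\qquad\square$$
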